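# Output-Fair Diagnosability of Discrete-Event Systems: Near-Quadratic Verification, P-Completeness and the Order of the Detection Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-fair diagnosability (OF-diagnosability) of live finite-state discrete-event systems under non-deterministic observations. Dong, Gao, Yin and Li introduced this property and verified it in exponential time. For a system with $n$ states and $m$ transition–output pairs, we verify it in expected time $O(mn\log^4 m)$, or in deterministic time $(mn)^{1+o(1)}$, and we show that the problem is P-complete. The algorithm computes a *rank* $d$, which is finite exactly when the system is OF-diagnosable and zero exactly when fairness is not needed. The rank also determines how fast faults are detected. Suppose that each transition produces each of its fair outputs at least once in every $K$ consecutive firings. Then, for a fixed system with $1\le d<\infty$, the worst-case detection delay is $\Theta(K^d)$. We extend this law to sufficiently large individual bounds on the fair outputs. In contrast, deciding whether the delay is finite for a prescribed $K$ is PSPACE-complete for every fixed $K\ge2$.

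## I. Introduction

Safety-critical systems are monitored through sensors that can themselves be noisy or lossy. A designer needs to know whether faults can still be detected through such sensors, and how long detection may take.

For discrete-event systems (DES), the first question is captured by diagnosability [17]. It can be checked in polynomial time by running a faulty and a normal copy of the plant side by side [15], [19]. The notion has been extended to intermittent loss of observations [6] and to non-deterministic output functions [18]. These extensions allow a sensor to withhold one of its readings forever. To exclude this, Dong, Gao, Yin and Li [9] required every transition that fires infinitely often to produce each of its *fair outputs* infinitely often. Their main theorem characterizes the resulting OF-diagnosability by the absence of certain loops in a structure of exponential size.

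Dong, Yin and Li [10] later treated arbitrary sensor constraints in linear temporal logic. Their procedure is polynomial in the plant and exponential in the formula. The formula for output fairness has a conjunct for every fair transition, so this bound is again exponential. We know of no better published bound for OF-diagnosability. Both papers also point out that fairness alone gives no uniform bound on the detection delay. Other related works assume fairness of the plant's behavior [3], [12], or a known bound on consecutive losses [16].

In this paper, we strengthen the main theorem of [9] in three ways.

1. **Verification.** We replace the exponential structure by one of size $O(mn)$ and compute a rank $d$ on it in near-linear expected time. The system is OF-diagnosable if and only if $d<\infty$ (Theorems 1 and 2).
2. **Detection delay.** Under fairness with bound $K$, a fixed system with $1\le d<\infty$ has delay $\Theta(K^d)$ (Theorem 3). For sufficiently large individual bounds, we compute the delay in polynomial time up to a factor that depends only on the system (Theorem 4). If $d=\infty$, the delay is infinite for all $K\ge(r+3)n$, where $r$ is the number of fairness obligations. This threshold cannot be lowered below $r(n-1)$.
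3. **Hardness.** OF-diagnosability is P-complete, and finiteness of the delay for a fixed $K\ge2$ is PSPACE-complete. Both hold for intermittent loss of observations with four events, only one of which is unreliable (Theorem 5).

Several tools are borrowed. Our structure is a twin plant whose copies move in turn, as in the nodding product of Chistikov and Rino [8]. Repeatedly removing unfair edges is the classical test for strong fairness (Streett) conditions [11], also used in [9]. Its fast implementation follows [7], [14]. Thus the yes/no test combines known techniques. That sufficiently large bounds can replace fairness in finite-state systems goes back to [1]. Nested decompositions have been used to find exact polynomial running times of vector addition systems [5], [20]. The main new point here is that the *number of removal rounds* is exactly the degree of the detection delay.

## II. Preliminary

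### A. System Model

A DES is a deterministic finite automaton $G=(Q,\Sigma,f,q_0)$ with a partial transition function $f$ and fault events $\Sigma_F\subseteq\Sigma$. A *transition* is a pair $(q,\sigma)$ at which $f$ is defined. As in [9], $G$ is *live*: every state has a transition. A *factor* of a sequence is a block of consecutive entries.

### B. Non-Deterministic Observations

Let $\Delta$ be an output alphabet and $\Delta_\varepsilon=\Delta\cup\{\varepsilon\}$. Each transition has a nonempty set $\mathcal O(q,\sigma)\subseteq\Delta_\varepsilon$ of possible outputs. The set of *extended events* is
$$\Sigma_e=\{(q,\sigma,\delta): f(q,\sigma)\text{ is defined},\ \delta\in\mathcal O(q,\sigma)\}.$$
An extended event is *silent* if $\delta=\varepsilon$. Silent cycles are allowed. We put $n=|Q|$ and $m=|\Sigma_e|$, so $n\le m$. Algorithms receive the list of extended events with their targets and run on a word RAM.

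An *extended string* is a sequence $(q_0,\sigma_0,\delta_0)(q_1,\sigma_1,\delta_1)\cdots$ over $\Sigma_e$ that starts at the initial state and satisfies $q_{i+1}=f(q_i,\sigma_i)$. Its *output* is the concatenation $\delta_0\delta_1\cdots$. It is *faulty* if some $\sigma_i\in\Sigma_F$, and *normal* otherwise. We write $\Psi_e(G)$ for the set of finite extended strings that end with their first fault. From now on, "string" means extended string.

### C. Fault Diagnosis with Output Fairness

A finite string is *matched* if some normal string has the same output. An infinite string is matched if all its finite prefixes are. A diagnoser that never raises a false alarm can announce a fault precisely when the current string is not matched.

Let $\Delta'\subseteq\Delta_\varepsilon$ be the set of fair outputs. The set of *obligations* is
$$J=\{(q,\sigma,\delta)\in\Sigma_e:\ \delta\in\Delta',\ |\mathcal O(q,\sigma)|\ge2\},\qquad r=|J|.$$
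An extended event $(q,\sigma,\delta')$ *requests* every obligation $(q,\sigma,\delta)$ of its transition, and *serves* it if $\delta'=\delta$. An infinite string is *fair* if every obligation requested infinitely often is served infinitely often. This is the $\Delta'$-fairness of [9], since transitions with a single output satisfy that condition automatically.

**Definition 1 (OF-diagnosability [9]).** System $G$ is *OF-diagnosable* if no infinite string is at once fair, faulty and matched.

Throughout, we abbreviate
$$M=2mn,\qquad \kappa=(r+3)n.$$

## III. Detection Delay with Bounded-Fairness Assumption

### A. Motivating Example

**Example 1.** System $G_k$ has states $p_0,\dots,p_{k-1},z$, with $p_0$ initial. A silent fault leads from $p_0$ to $z$. State $z$ has self-loops $\sigma_1,\dots,\sigma_k$ with $\mathcal O(z,\sigma_i)=\{a_i,b_i\}$. Each remaining transition has its own event and the single output shown:
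$$p_0\xrightarrow{a_1}p_0,\qquad p_0\xrightarrow{b_i}p_i\xrightarrow{a_{i+1}}p_0\quad(1\le i<k).$$
Let $\Delta'=\{b_1,\dots,b_k\}$, so $r=k$.

The faulty system can hide by repeating $a_1$, but fairness eventually forces $b_1$. To stay hidden it must then fire $\sigma_2$. Repeating this forces $b_2$, and so on, until $b_k$ reveals the fault. If each fair output can be postponed about $K$ times, the system can hide for about $K^k$ steps. Definition 1 does not distinguish between these systems, although their delays are very different.

### B. $K$-Fairness Assumption

**Definition 2 ($\mathbf K$-fairness).** Let $\mathbf K=(K_j)_{j\in J}$ be positive integers. A sequence of extended events is *$\mathbf K$-fair* if, for each $j\in J$, every factor that does not serve $j$ contains fewer than $K_j$ requests of $j$. If all $K_j$ equal $K$, we write $K$ for $\mathbf K$.

An infinite $\mathbf K$-fair string is fair. For lossy sensors, $K$-fairness says that no transition loses $K$ consecutive observations. It is a per-transition counterpart of the assumption in [16].

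**Definition 3 (Detection delay).** With $\sup\emptyset=0$, let
$$T(\mathbf K)=\sup\{|t|:\ s\in\Psi_e(G),\ st\text{ is a matched prefix of an infinite }\mathbf K\text{-fair string}\}.$$

Intuitively, $T(\mathbf K)$ is the longest time for which a fault can stay hidden from the best diagnoser that raises no false alarm on any normal string. That diagnoser does not need to know $\mathbf K$.

## IV. Verification of OF-Diagnosability

### A. Verification Structure

The verification structure $V$ is a directed multigraph with two kinds of states.

- A *ready* state is a triple $(q,l,p)\in Q\times\{N,F\}\times Q$.
- A *waiting* state is a tuple $(q,l,p,\delta)$ such that some extended event has target $q$ and output $\delta\ne\varepsilon$.

Here $q$ is the plant state, $l$ records whether a fault has occurred, and $p$ is the state of a normal copy. The initial state is $(q_0,N,q_0)$. The edges are as follows.

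- **Plant moves.** Each $(q,\sigma,\delta)\in\Sigma_e$ leads from $(q,l,p)$ to $(f(q,\sigma),l',p)$ if $\delta=\varepsilon$, and to $(f(q,\sigma),l',p,\delta)$ otherwise. Here $l'=F$ exactly when $l=F$ or $\sigma\in\Sigma_F$.
- **Normal moves.** Each $(p,\sigma,\delta)\in\Sigma_e$ with $\sigma\notin\Sigma_F$ leads to $(q,l,f(p,\sigma))$. It starts from $(q,l,p)$ if $\delta=\varepsilon$, and from the waiting state $(q,l,p,\delta)$ otherwise.

Let $V_F$ be the subgraph on the reachable states with label $F$. It has at most $n^2+mn\le M$ states. It has at most $mn$ moves of each kind, hence at most $M$ edges. It can be built in time $O(M\log M)$.

A *run* is a path in $V$, possibly with repetitions and possibly consisting of a single state. A *loop* is a finite run that ends where it starts. The *trace* of a run is the sequence of extended events of its plant moves. A run or an edge set requests (serves) an obligation if one of its plant moves does.

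**Lemma 1.** A finite string is matched if and only if it is the trace of a run from the initial state to a ready state. An infinite string is matched if and only if it is the trace of an infinite run from the initial state.

*Proof.* In a run from the initial state to a ready state, the normal moves form a normal string with the same output as the trace. Conversely, let a normal string $w$ match $s$. Write
$$s=s_0e_1s_1\cdots e_ks_k,\qquad w=w_0e_1'w_1\cdots e_k'w_k,$$
where the $s_i,w_i$ are silent and $e_i,e_i'$ have the same nonempty output. Executing $s_0,w_0,e_1,e_1',\dots,s_k,w_k$ gives the required run.

Now let $s$ be infinite. If $s$ is the trace of a run from the initial state, its prefixes are matched, because every plant move starts at a ready state. Conversely, suppose $s$ is matched. Let $P_i$ be the set of ready states reached by runs whose trace is the prefix of length $i$. Each $P_i$ is finite and nonempty. Splitting a run just before its last plant move shows that every state of $P_{i+1}$ is reached from a state of $P_i$ by a run whose trace is the $(i+1)$-th event of $s$. König's lemma gives an infinite run with trace $s$. ∎

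### B. Checking OF-Diagnosability

Following the terminology of [9], an *FU-loop* is a loop in $V_F$ that contains a plant move and serves every obligation it requests.

A *cell* is a set of edges of $V_F$ that forms a strongly connected graph and contains a plant move. For an edge set $A$, the *cells of $A$* are the maximal cells contained in $A$. They are the edge sets of those strongly connected components (SCCs) of $A$ that contain a plant move. We also define:

- $\mathrm{cyc}(A)$, the set of edges that lie on a loop within $A$;
- $\mathrm{Bad}_j(A)$, the set of plant moves that request $j$ and belong to a cell of $A$ that does not serve $j$;
- $\mathrm{Bad}(A)=\bigcup_{j\in J}\mathrm{Bad}_j(A)$.

**Definition 4 (Rank).** Let $A_1'$ be the edge set of $V_F$, and for $i\ge1$ put
$$A_i=\mathrm{cyc}(A_i'),\qquad A_{i+1}'=A_i\setminus\mathrm{Bad}(A_i).$$
The *rank* $d\in\mathbb N\cup\{\infty\}$ is the number of indices $i$ for which $A_i$ contains a plant move.

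Suppose $A_k$ contains a plant move, and for $i\le k$ let $C_i$ be the cell of $A_i$ containing it. Then
$$C_1\supseteq\dots\supseteq C_k,\quad\text{and }C_i\text{ serves every obligation that }C_{i+1}\text{ requests.}\tag{1}$$

We first show that a cell can be reached and toured with few requests.

**Lemma 2.** Let $v$ be a state of a cell $C$. There is a run $\alpha$ from the initial state to $v$ that requests each obligation at most $2n$ times. There is also a loop $\gamma$ at $v$ within $C$ that contains a plant move, serves every obligation served by $C$, and requests each obligation at most $(r+1)n$ times.

*Proof.* A move requesting $(q,\sigma,\delta)$ starts at a state of the form $(q,l,p)$. So a run whose edges have distinct sources requests each obligation at most $2n$ times, and at most $n$ times if it lies in $V_F$. Take $\alpha$ to be a shortest run to $v$.

Choose plant moves $g_1,\dots,g_k\in C$, with $1\le k\le\max(r,1)$, that together serve everything served by $C$. Put $\gamma=\beta_1g_1\cdots\beta_kg_k\beta_{k+1}$, where the $\beta_i$ are shortest connecting runs in $C$. The sources of the edges are distinct within each $\beta_ig_i$ and within $\beta_{k+1}$. This gives the bound when $r\ge1$. When $r=0$ there is nothing to count. ∎

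**Theorem 1.** The following statements are equivalent.

- (a) $G$ is not OF-diagnosable.
- (b) $V_F$ contains an FU-loop.
- (c) $d=\infty$.
- (d) $d>r$.
- (e) Some infinite string is faulty, matched and $\kappa$-fair.

*Proof.* (a)⇒(b). By Lemma 1, some infinite run from the initial state has a fair, faulty, infinite trace. Eventually it stays in $V_F$ and uses only edges that it uses infinitely often. A later closed segment containing all these edges is an FU-loop.

(b)⇒(c). An FU-loop lies in $A_1$. If it lies in $A_i$, then it lies in one cell of $A_i$, and that cell serves everything the loop requests. So the loop avoids $\mathrm{Bad}(A_i)$ and lies in $A_{i+1}$.

(c)⇒(d) is immediate.

(d)⇒(e). Take a chain (1) with $k=r+1$. Let $R_i$ and $S_i$ be the sets of obligations requested and served by $C_i$. Then $R_{i+1}\subseteq S_i\subseteq R_i$. If $S_i\ne R_i$ for all $i\le r+1$, then $|R_1|\ge r+1$, which is impossible. Hence some cell serves everything it requests.

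Apply Lemma 2 to this cell. The trace of $\alpha\gamma^\omega$ is faulty, and it is matched by Lemma 1. An obligation not requested by $\gamma$ is requested at most $2n<\kappa$ times in total. Any other obligation $j$ is served by $\gamma$. A factor not serving $j$ then covers less than one period of the trace of $\gamma^\omega$. So it has fewer than $2n+(r+1)n=\kappa$ requests of $j$.

(e)⇒(a) holds because infinite $\kappa$-fair strings are fair. ∎

**Remark 1.** We have $d=0$ exactly when $G$ is diagnosable without fairness [18], that is, when the matched continuations of each $s\in\Psi_e(G)$ have bounded length. If $d=0$, the plant moves of a run in $V_F$ have distinct sources, so there are at most $n^2$ of them. If $d\ge1$, Lemmas 1 and 2 give an infinite faulty matched string.

**Example 2.** For $G_k$, the set $A_1$ consists of $k$ loops at $(z,F,p_0)$, with outputs $a_1,\ b_1a_2,\ \dots,\ b_{k-1}a_k$. The move with output $a_k$ is bad, and removing it destroys the last loop. The move with output $a_{k-1}$ then becomes bad, and so on. Thus $d=k=r$. Every positive rank occurs, and the bound in Theorem 1(d) is tight.

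### C. Computing the Rank

By Theorem 1, at most $r+1$ ordinary SCC decompositions suffice to compute $d$, which is already polynomial. To remove the factor $r$, we use two published results. Consider a directed graph with $O(M)$ vertices and edges that undergoes edge deletions.

- Queries "are $x$ and $y$ in the same SCC?" can be answered in constant time, with total expected update time $O(M\log^4M)$. The deletions may depend on earlier answers [2, Theorem 1.1].
- The SCCs can be maintained explicitly and deterministically in total time $M^{1+o(1)}$ [4, Theorem 1.8].

Self-loops can be omitted from these data structures, and parallel edges can be kept as one edge with a counter.

**Theorem 2.** The rank can be computed, and OF-diagnosability decided, in expected time $O(mn\log^4m)$, and in deterministic time $(mn)^{1+o(1)}$.

*Proof.* We maintain a current graph and a partition of its states into *blocks*. Every current edge has both ends in one block. At the start of round $i$, the current graph is $A_i$ and the blocks are its SCCs. One SCC decomposition establishes this for $i=1$.

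*Records.* For each block and each transition with a plant move in it, we keep a record. The record lists these moves, counts them by output, and counts the obligations of the transition that they serve. It is *deficient* if this last count is below the transition's total number of obligations. Empty records are discarded, and deficient records are kept in a list. With balanced search trees, inserting or removing a move costs $O(\log M)$. At the start of round $i$, the moves in deficient records are exactly $\mathrm{Bad}(A_i)$.

*Round $i$.* If no plant move remains, return $i-1$. Otherwise, if no record is deficient, return $\infty$. Otherwise collect $\mathrm{Bad}(A_i)$, delete it, and put the endpoints of the deleted edges on a worklist for their block. While the worklist of a block $X$ has two entries $x,y$, apply the first applicable rule.

1. If one of them has left $X$, discard it.
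2. If they lie in the same SCC, discard one of them.
3. Explore the SCCs of $x$ and $y$ in alternating steps, using queries to stay inside them. Let $S$ be the first one to be completed. Make $S$ a new block and transfer its moves to new records. Delete all edges between $S$ and $X\setminus S$, and put their endpoints in $X\setminus S$ on the worklist. Replace $X$ by $X\setminus S$.

*Correctness.* Rule 3 deletes only edges between different SCCs, so it changes no SCC. All three rules preserve the following invariant: every SCC in $X$ that has lost an incident edge in this round has an entry on the worklist.

Suppose $X$ still contains several SCCs when the rules stop. In a topological order, the first has no entering edge and the last has no leaving edge. At the start of the round both were proper subsets of a strongly connected block, so both have lost an edge. The worklist then has two entries, a contradiction. Hence the round ends with the graph $A_{i+1}$ and its SCCs as blocks.

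*Cost.* Give each state weight one plus its degree in $V_F$. The total weight is at most $3M$. Let an exploration spend one step on each state and one on each of that state's incidences in $V_F$. Then the set $S$ in Rule 3 has at most half the weight of $X$. Each state therefore belongs to such a set $O(\log M)$ times.

Rule 3 costs $O(\log M)$ time and $O(1)$ queries per unit of weight of $S$. Each deleted edge creates at most two worklist entries, and every round except the last deletes an edge. In total, we use $O(M\log^2M)$ time and $O(M\log M)$ queries outside the SCC data structure. The two cited results give the stated bounds. ∎

**Remark 2.** A polynomial improvement of Theorem 2 would also improve the $O(mn)$ bound of [8] for intersection emptiness of two non-deterministic finite automata $N_1,N_2$. To see this, give every transition its own event. From a new initial state, enter $N_1$ by a silent fault and $N_2$ by a silent normal event. A transition with letter $a$ has outputs $\{a,\star\}$ in $N_1$ and $\{a\}$ in $N_2$, and $\Delta'=\{\star\}$. Final states lead with output $\#$ to a sink that repeats $\#$. For liveness, add self-loops with output $\star$ in $N_1$ and $\varepsilon$ in $N_2$.

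A fair faulty matched string never outputs $\star$, so it must leave $N_1$. Its output is therefore $u\#^\omega$ with $u$ accepted by both automata. Conversely, every such $u$ gives a fair faulty matched string.

## V. Order of the Detection Delay

### A. Uniform Bounds

The following lemma turns nested cells into long matched strings.

**Lemma 3.** Let $D_1\supseteq\dots\supseteq D_\ell$ be cells, with $\ell\ge1$, and let $h_1,\dots,h_\ell$ be positive integers. Let $I_j$ be the set of indices $i$ such that $D_i$ requests $j$ but does not serve it. If
$$K_j\ \ge\ \kappa\Big(3+|I_j|\prod_{i\in I_j}h_i\Big)\quad\text{for all }j\in J,$$
then $T(\mathbf K)\ge h_1\cdots h_\ell$.

*Proof.* Let $v$ be the source of a plant move of $D_\ell$. Lemma 2 gives a run $\alpha$ to $v$ and, for each $i$, a loop $\gamma_i$ at $v$ in $D_i$. Let $\rho_{\ell+1}$ be the empty loop, and put
$$\rho_i=(\gamma_i\,\rho_{i+1})^{h_i}\qquad(i=\ell,\dots,1).$$
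Since $v$ is ready, the trace of $\alpha\rho_1$ is matched. The trace of $\alpha$ is already faulty, and $\rho_1$ has at least $h_1\cdots h_\ell$ plant moves. By liveness, we can extend this trace by an infinite tail in which each transition serves its obligations, if it has any, in cyclic order. It remains to show that the resulting string is $\mathbf K$-fair.

Fix $j$. Since the cells are nested, there are $0\le a\le b\le\ell$ such that $D_i$ serves $j$ exactly for $i\le a$ and requests $j$ exactly for $i\le b$. Thus $I_j=\{a+1,\dots,b\}$. The number of loops $\gamma_i$ with $i\in I_j$ in one copy of $\rho_{a+1}$ is
$$\sum_{i=a+1}^{b}h_{a+1}\cdots h_i\ \le\ x:=|I_j|\prod_{i\in I_j}h_i.$$
The other loops in that copy do not request $j$.

The run $\rho_1$ consists of copies of $\rho_{a+1}$ and loops $\gamma_i$ with $i\le a$. Each of the latter serves $j$. If $a=0$ there is just one copy, and otherwise every copy is immediately preceded by $\gamma_a$. So a factor not serving $j$ meets at most one copy of $\rho_{a+1}$ and at most two loops with index at most $a$. Including $\alpha$ and the tail, its number of requests of $j$ is at most
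$$2n+(x+2)(r+1)n+r<(x+3)\kappa\le K_j.\qquad∎$$

**Theorem 3.** Let $G$ have rank $d$.

1. If $d=\infty$, then $T(K)=\infty$ for all $K\ge\kappa$.
2. If $d<\infty$, then $T(K)<n^2\big(1+r(K-1)\big)^d$ for all $K\ge1$.
3. If $1\le d<\infty$, then $T(K)\ge\big(K/(5\kappa)\big)^d$ for all $K\ge4\kappa$.

In particular, $G$ is OF-diagnosable if and only if $T(\kappa)<\infty$. For fixed $G$ with $1\le d<\infty$, we have $T(K)=\Theta(K^d)$.

*Proof.* Part 1 follows from Theorem 1(e).

For part 2, put $B=1+r(K-1)$. For a finite run $\pi$, let $\nu(\pi)$ be the number of distinct ready states it visits. Let $\lambda(\pi)$ be the length of its trace, plus one if it ends at a ready state. Cutting $\pi$ at some of its edges, and dropping those edges, leaves pieces whose $\lambda$-values sum to at least $\lambda(\pi)$. This is because a dropped plant move starts at a ready state, where the preceding piece ends.

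We show by downward induction on $i=d+1,\dots,1$ that every finite run $\pi$ within $A_i'$ with a $K$-fair trace satisfies
$$\lambda(\pi)\le\nu(\pi)\,B^{\,d+1-i}.\tag{2}$$
Cut $\pi$ at the edges outside $A_i$. The pieces lie in distinct SCCs of $A_i'$, so their $\nu$-values sum to $\nu(\pi)$. It therefore suffices to prove (2) for each piece $\pi'$.

If $\pi'$ has no plant move, then $\lambda(\pi')\le\nu(\pi')$. This covers all pieces when $i=d+1$. Otherwise $i\le d$ and $\pi'$ lies in a cell of $A_i$. Each obligation not served by that cell is requested at most $K-1$ times in $\pi'$. So cutting $\pi'$ at the moves of $\mathrm{Bad}(A_i)$ leaves at most $B$ runs within $A_{i+1}'$. By induction, each has $\lambda$-value at most $\nu(\pi')B^{d-i}$. This proves (2).

Now let $st$ be as in Definition 3, and take a run for it from Lemma 1. The part $\pi$ after the first fault lies in $V_F$, with $\lambda(\pi)=|t|+1$ and $\nu(\pi)\le n^2$. Inequality (2) with $i=1$ gives part 2.

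For part 3, take a chain (1) with $k=d$. By (1), each set $I_j$ has at most one element. Apply Lemma 3 with all $h_i=\lfloor K/\kappa\rfloor-3$. For $K\ge4\kappa$, this integer is positive and at least $K/(5\kappa)$. ∎

**Example 3.** The threshold $\kappa=(r+3)n$ in part 1 cannot be replaced by any number below $r(n-1)$. Let $n\ge2$ and $r\ge1$. Take a normal path $p_0\to\dots\to p_{n-2}$, with $p_0$ initial, whose transitions output $a$. Close it by $r$ transitions back to $p_0$ with single outputs $b_1,\dots,b_r$. A silent fault leads from $p_0$ to a state with one self-loop, whose outputs are $\{a,b_1,\dots,b_r\}$. Let $\Delta'=\{b_1,\dots,b_r\}$.

This system has $n$ states and $r$ obligations. It is not OF-diagnosable, since the faulty loop can imitate the normal cycle and use the $b_i$ in turn. Yet in $L$ steps after the fault, a matched $K$-fair string outputs at least $r\lfloor L/K\rfloor$ and at most $L/(n-1)$ symbols from $\Delta'$. Hence $T(K)<\infty$ for all $K<r(n-1)$.

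### B. Individual Bounds

Different sensors may obey very different bounds. To handle this, we postpone the removal of a bad move by a number of rounds logarithmic in its bound. For $K_j\ge2$, let $w_j=\lfloor\log_2K_j\rfloor$, and define
$$A_1^w=A_1,\qquad A_{i+1}^w=\mathrm{cyc}\Big(A_i^w\setminus\bigcup_{j:\,w_j\le i}\mathrm{Bad}_j\big(A^w_{i+1-w_j}\big)\Big).$$
Let $d_w$ be the number of indices $i$ for which $A_i^w$ contains a plant move. By construction,
$$\mathrm{Bad}_j(A_i^w)\cap A^w_{i+w_j}=\emptyset.\tag{3}$$

**Theorem 4.** Let $1\le d<\infty$ and $c=\kappa(M+3)$. If $K_j\ge c$ for all $j\in J$, then
$$(2c)^{-M}\,2^{d_w}\ \le\ T(\mathbf K)\ \le\ M\big(M(2r+1)\big)^M\,2^{d_w}.$$
Moreover, $d_w$ can be computed in time polynomial in $m$ and the binary length of $\mathbf K$.

*Proof.* Since $d<\infty$, Lemma 2 and Theorem 1 show that every cell requests some obligation that it does not serve. By (3), as long as plant moves remain, an edge disappears within every $\max_jw_j$ rounds. Thus $d_w\le M\max_jw_j$, and direct iteration takes polynomial time.

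*Lower bound.* Fix a plant move of $A^w_{d_w}$, and let $C_1\supseteq\dots\supseteq C_{d_w}$ be the cells of the sets $A_i^w$ that contain it. By (3), at most $w_j$ terms of this sequence request $j$ without serving it.

Let $D_1\supsetneq\dots\supsetneq D_\ell$ be the distinct terms, with multiplicities $\mu_1,\dots,\mu_\ell$. Then $\ell\le M$ and $\sum_i\mu_i=d_w$. In the notation of Lemma 3, $\sum_{i\in I_j}\mu_i\le w_j$. Put $h_i=\max(1,\lfloor2^{\mu_i}/c\rfloor)$. Each $h_i$ is at most $2^{\mu_i}$, and each $h_i>1$ is at most $2^{\mu_i}/c$. Hence
$$\prod_{i\in I_j}h_i\le\max(1,2^{w_j}/c)\le K_j/c.$$
Since $\kappa(3+MK_j/c)\le\kappa(M+3)K_j/c=K_j$, Lemma 3 applies. The bound follows from $h_i\ge2^{\mu_i}/(2c)$.

*Upper bound.* Let $\pi$ be a finite run in $V_F$ with a $\mathbf K$-fair trace. Let $N_i$ be the number of pieces obtained by cutting $\pi$ at the edges outside $A_i^w$. A run passes through at most $M$ SCCs, so $N_1\le M$.

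Each of the $N_i$ pieces lies in one SCC of $A_i^w$, and so has fewer than $K_j$ moves from $\mathrm{Bad}_j(A_i^w)$. Cutting first at the removed bad moves and then between SCCs gives
$$N_{i+1}\le M\Big(N_i+\sum_{j:\,w_j\le i}K_j\,N_{i+1-w_j}\Big).$$
Put $y_i=\max_{k\le i}2^{-k}N_k$. Since $K_j<2^{w_j+1}$, we get $y_{i+1}\le M(2r+1)y_i$. If $A^w_{i+1}=A_i^w$, then $N_{i+1}=N_i$ and $y_{i+1}=y_i$. The sets decrease strictly at most $M$ times, so
$$N_{d_w+1}\le2^{d_w+1}\cdot\frac M2\big(M(2r+1)\big)^M.$$
The set $A^w_{d_w+1}$ contains no plant move, so the trace of $\pi$ is shorter than $N_{d_w+1}$. Lemma 1 completes the proof. ∎

The constants in Theorem 4 are exponential in the size of the system, but they do not depend on $\mathbf K$.

**Example 4.** In $G_k$, index the obligation $(z,\sigma_i,b_i)$ by $i$. The last loop survives for $w_k$ rounds, the previous one for $w_{k-1}$ further rounds, and so on. Thus $d_w=w_1+\dots+w_k$, and $T(\mathbf K)=\Theta(K_1\cdots K_k)$ when all $K_i\ge c$.

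## VI. Hardness of Verification

A *simple loss system* has four events $0,1,b,\sigma_f$. Events $0$ and $1$ always output themselves, event $b$ has outputs $\{b,\varepsilon\}$, and the fault $\sigma_f$ is silent. The fair outputs are $\Delta'=\{b\}$. This is a special case of intermittent loss of observations [6].

Both reductions start from a *command graph* $H$. This is a finite directed multigraph with an initial vertex $x_0$. Each edge has a label $j^+$ (positive) or $j^-$ (negative), where $j$ is its *index*. An infinite path is *fair* if, for each $j$, infinitely many labels $j^-$ imply infinitely many labels $j^+$. It is *$K$-fair* if, for each $j$, no factor contains $K$ labels $j^-$ and no label $j^+$.

**Lemma 4.** From a command graph $H$ with at least one edge, one can construct in logarithmic space a simple loss system $G_H$ with the following property. It has an infinite faulty matched string that is fair (respectively $K$-fair) if and only if $H$ has an infinite fair (respectively $K$-fair) path from $x_0$.

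*Proof.* Give the edges $e$ distinct binary codes $\langle e\rangle$ of equal length, all beginning with $0$. From a new initial state, event $0$ leads to $x_0$, and the word $\sigma_f0$ leads to a new state $z$.

- **Faulty part.** A prefix tree rooted at $z$ reads all codes. The code $\langle e\rangle$ leads to a state $y_j$, shared by all edges of index $j$. Event $b$ leads from $y_j$ back to $z$.
- **Normal part.** At each vertex $x$ of $H$, a prefix tree reads the codes of its outgoing edges. For a negative edge $e$, the word $\langle e\rangle$ leads to the target of $e$. For a positive edge, the word $\langle e\rangle b$ does so. Event $1$ leads from $x$ to a sink with a self-loop on $1$.

This system is deterministic and live. Its infinite faulty strings have the outputs
$$0\,\langle e_1\rangle\delta_1\,\langle e_2\rangle\delta_2\cdots,$$
for arbitrary edges $e_i$ and arbitrary $\delta_i\in\{b,\varepsilon\}$. Such a string is matched exactly when $e_1e_2\cdots$ is a path from $x_0$ and $\delta_i=\varepsilon$ for every negative $e_i$.

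The only obligations it requests are the $(y_j,b,b)$. This obligation is requested at every $e_i$ of index $j$, and it is served there exactly when $\delta_i=b$. So a fair or $K$-fair matched string gives a path of the same kind. Conversely, given such a path, choose $\delta_i=b$ exactly on its positive edges. ∎

**Theorem 5.**

1. Deciding OF-diagnosability is P-complete under logarithmic-space reductions.
2. Given $G$ and $K$ in binary, deciding whether $T(K)<\infty$ is PSPACE-complete. It is PSPACE-hard for every fixed $K\ge2$.

Both hardness results hold for simple loss systems.

*Proof.* *Part 1.* Membership follows from Theorem 2. For hardness we use the monotone circuit value problem, which is P-complete [13]. We may assume that the output gate $o$ is not an input. Let $H$ consist of loops that meet only at $x_0$ and carry the following label sequences:

- $o^-g^+$, for each true input $g$;
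- $o^-g^+g_1^-g_2^-$, for each gate $g=g_1\wedge g_2$;
- $o^-g^+g_1^-$ and $o^-g^+g_2^-$, for each gate $g=g_1\vee g_2$.

On a fair infinite path, induction over the circuit shows that $g$ is true whenever $g^+$ occurs infinitely often. The label $o^-$ occurs infinitely often, hence so does $o^+$, and $o$ is true.

Conversely, suppose $o$ is true. For every true input or gate, choose one of its loops whose negative labels all have true indices. Repeating the chosen loops cyclically gives a fair path. By Lemma 4, $G_H$ is OF-diagnosable exactly when $o$ is false. As P is closed under complement, part 1 follows.

*Part 2.* Attach to $V$ a counter for each obligation, recording its requests since the last service. Forbid moves that would raise a counter to $K$. If $T(K)=\infty$, this finite graph has a reachable loop with label $F$ that contains a plant move. Such a loop yields an infinite faulty matched $K$-fair string, which in turn gives $T(K)=\infty$. These three conditions are therefore equivalent. The loop can be guessed in polynomial space, so Savitch's theorem gives membership in PSPACE.

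For hardness, fix $K\ge2$. It is PSPACE-complete to decide whether a deterministic Turing machine, confined to the tape squares of its input, runs forever. Use an index $(i,\tau)$ for each square $i$ and tape symbol $\tau$. Let $\mathrm{take}(i,\tau)$ denote a path of $K-1$ edges labeled $(i,\tau)^-$.

The graph $H$ has a vertex $[u,i]$ for each control state $u$ and head position $i$. From $x_0$, a path performs $\mathrm{take}(i,\tau)$ for every pair in which $\tau$ is not the initial content of square $i$. This path ends at the vertex for the initial control state and head position. For each instruction $(u,\tau)\mapsto(u',\tau',\pm1)$ and each $i$ for which the head stays on the tape, add a path from $[u,i]$ to $[u',i\pm1]$. It consists of $\mathrm{take}(i,\tau)$ followed by an edge labeled $(i,\tau')^+$.

For each index, count the negative labels since the last positive one. Along a $K$-fair path, the following invariant holds at every vertex $[u,i]$: the count of $(i',\tau)$ is $0$ if square $i'$ of the simulated tape holds $\tau$, and is $K-1$ otherwise.

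The initial path establishes the invariant. Since $K\ge2$, the path $\mathrm{take}(i,\tau)$ can then be traversed exactly when $\tau$ is the scanned symbol. The following positive edge restores the invariant for the updated tape. So $H$ has an infinite $K$-fair path from $x_0$ exactly when the machine runs forever. By Lemma 4 and the equivalence above, this holds exactly when $T(K)=\infty$ in $G_H$. As PSPACE is closed under complement, part 2 follows. ∎

**Remark 3.** The hardness in part 2 comes from small bounds. By Theorem 3, for $K\ge(r+3)n$ the question coincides with OF-diagnosability and is answered by Theorem 2.

## VII. Conclusion

We showed that OF-diagnosability is P-complete and can be verified in expected time $O(mn\log^4m)$, in place of the earlier exponential bounds. The number of rounds of the verification procedure, when finite and positive, is the exact degree of the detection delay under bounded output fairness. A variant with postponed removals gives the order of the delay for sufficiently large individual bounds. The exact delay for a prescribed bound is harder to obtain, since even its finiteness is PSPACE-complete.
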